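# Complexity of local descent for the p-median problem on tree metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the $p$-median problem in which the customers and the potential locations are the leaves of a tree with integer edge lengths, and all demands equal one. This case is polynomially solvable, yet it is hard for local descent. Take the Swap neighborhood, or any stronger neighborhood that exchanges at most a fixed number $k$ of facilities. Then computing the local minimum reached from a given initial solution is PSPACE-hard under every pivoting rule, and every problem in the class PLS reduces to this computation. There are also trees with $n$ leaves, for arbitrarily large $p$ and $n/p$, and initial solutions from which every descent makes at least $(n/(11p))^{p/(2k)}$ steps.

**Keywords:** local descent, tree metrics, PLS, PSPACE-completeness, pivoting rules.

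## 1 Introduction

An instance of the $p$-median problem consists of a set $I$ of $n$ potential locations, a set $J$ of customers, service costs $g_{ij}$, and a number $p$. Among the subsets $S\subset I$ with $|S|=p$ we minimize

$$F(S)=\sum_{j\in J}\min_{i\in S}g_{ij}.$$

We call it a *tree instance* if $I=J$ is the set of leaves of a tree with positive integer edge lengths, written in binary, and $g_{ij}$ is the distance in the tree. Such instances are solved in polynomial time by Tamir's algorithm [11], if the inner vertices are given zero demands and prohibitive setup costs.

Alekseeva, Kochetov and Plyasunov [1] showed that for arbitrary matrices $(g_{ij})$ the local search problem is complete in the class PLS [6] for several neighborhoods, including Swap. They also obtained two properties that accompany tight PLS-completeness [9]. Local descent takes exponential time in the worst case under every pivoting rule, and computing its output is PSPACE-complete. Brauer proved tight PLS-completeness of single swaps for metric facility location and discrete $K$-means, first with weighted customers [2] and then without weights [3].

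This method cannot reach tree instances, because PLS-completeness there would give polynomial algorithms for all of PLS. In this paper we prove by a direct construction that both properties hold on tree instances, for Swap and for the stronger neighborhoods with a bounded number of exchanges. Local descent on a tree also solves every problem in PLS. To our knowledge, no result of this kind for all pivoting rules was known on tree metrics, even with weighted customers.

The closest constructions concern constraint problems. Instances on which all improving sequences are exponential were given by Monien and Tscheuschner [8] for Max-Cut of degree four, by Kaznatcheev and Volgering [7] for pathwidth three, and by Heimann, Hoang and Hougardy [5] for five-valued variables that occur in at most two binary constraints. We borrow from these works the idea of layers that start the next layer and then wait until it finishes. They choose the costs between layers freely, whereas two facilities on a tree interact only through their distances to the customers between them. We show that this interaction suffices, withstands multiple exchanges, and supports general computation. The idea of capturing PSPACE by a counter and very small memories is due to Cai and Furst [4].

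Section 2 describes the neighborhoods and Section 3 states the results. In Section 4 we realize a class of objective functions on trees. In Section 5 we use them to make local descent execute a cascade of simple automata. Section 6 contains the proofs of the theorems, and Section 7 lists open questions.

## 2 Neighborhoods

The neighborhood $k$-Swap$(S)$ consists of the feasible solutions $S'$ with $|S\setminus S'|\le k$. Thus $k$ counts exchanges here, not Hamming distance as in [1]. The case $k=1$ is Swap. Following [1], we write $N_2\preceq N_1$, and call $N_1$ stronger, if the local minima for $N_1$ are local minima for $N_2$.

We fix $k\ge1$ and consider any neighborhood $N$ such that

$$\mathrm{Swap}\preceq N,\qquad N(S)\subseteq k\text{-Swap}(S)\ \text{ for all }S. \tag{1}$$

Examples are Swap, $k$-Swap, the neighborhood $LK_1$ formed by a best swap, and the Lin–Kernighan neighborhood $LK$ of depth $k$, whose first element is a best swap. The Fiduccia–Mattheyses neighborhoods $FM$ and $FM_1$ of [1] need not satisfy (1), and our results do not cover them.

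A *descent* is a sequence of solutions in which each one is a strictly better neighbor of its predecessor and the last one is a local minimum. A statement about all descents holds for the standard local descent algorithm with any pivoting and tie-breaking rules.

## 3 The worst case complexity

In the three theorems, $k$ is fixed and $N$ satisfies (1).

**Theorem 1.** *Given a tree instance, an initial solution and a leaf, it is PSPACE-hard to decide whether the leaf belongs to the output of the standard local descent algorithm. This holds even if all descents from the initial solution end at the same solution, and hence for all pivoting and tie-breaking rules.*

If the neighborhood and the rules are computable in polynomial space, we can run the algorithm in polynomial space, so the problem is PSPACE-complete. The next statement is the form that the PLS-completeness theorem of [1] takes on trees.

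**Theorem 2.** *For every problem in PLS there is a polynomial time map from its instances to tree instances with an initial solution, with the following property. From the end of any descent that starts at this solution, a local optimum of the original instance can be recovered in polynomial time.*

**Theorem 3.** *Let $p$ be a positive multiple of $2k$ and let $K\ge2$ be an integer. There are a tree instance with $Kp\le n\le 11Kp$ leaves and edge lengths of $O(p\log K)$ bits, and an initial solution, from which every descent makes at least*

$$K^{p/(2k)}\ \ge\ \Big(\frac{n}{11p}\Big)^{p/(2k)}$$

*steps.*

For $K=2$ this gives $2^{\Omega(n)}$ steps. No descent, for any matrix, is longer than $\binom np\le(en/p)^p$. So the exponent is optimal up to a constant factor depending on $k$.

## 4 Chains and trees

Put $\psi(\xi,\eta)=(|\xi|+|\eta|-|\xi+\eta|)/2$. This equals $\min(|\xi|,|\eta|)$ if $\xi\eta<0$, and zero otherwise.

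A *chain* has variables $1,\dots,p$, each with at least two states. A state $s$ carries three integers: a cost $u(s)$, a left value $b(s)$ and a right value $a(s)$. For each $v<p$ there is a list $T_v$ of integer pairs. The *energy* of a configuration $X=(s_1,\dots,s_p)$ is

$$E(X)=\sum_{v=1}^p u(s_v)+\sum_{v=1}^{p-1}\ \sum_{(\sigma,\tau)\in T_v}\psi\big(a(s_v)-\sigma,\ b(s_{v+1})-\tau\big).$$

**Lemma 1.** *From a chain we can construct in polynomial time a tree instance with two leaves for each state and one leaf for each listed pair. One of the two leaves represents the state. If $S(X)$ is the set of leaves representing the states in $X$, then $F(S(X))=4E(X)+\mathrm{const}$. Every feasible solution not of the form $S(X)$ costs more than all solutions of this form.*

*Proof.* We attach branches to a segment of the real line, called the spine. The numbers $L$, $\Lambda$ and $\rho_s$ are chosen below.

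*Step 1.* For each state $s$ of variable $v$, attach a leg of length $\ell_s=L+(b(s)-a(s))/2$ at the point $r_s=2\Lambda v+(a(s)+b(s))/2$. Its end is the *state leaf* representing $s$.

*Step 2.* On this leg, at distance $\rho_s$ from the spine, attach an edge of length $2\Lambda$. Its end is the *side leaf* of $s$.

*Step 3.* For each $(\sigma,\tau)\in T_v$, attach an edge of length $2\Lambda$ at the point $2\Lambda v+\Lambda+(\sigma+\tau)/2$. Its end is a *junction leaf*.

We first compute the cost of $S(X)$ under the following intended assignment. The state and side leaves of variable $v$ use $s_v$, and the junction leaves of $T_v$ use the nearer of $s_v$ and $s_{v+1}$.

Let $s=s_v$. Another state leaf $s'$ of $v$ pays $\ell_{s'}+|r_s-r_{s'}|+\ell_s$. The side leaf of $s'$ pays $2\Lambda+\rho_{s'}+|r_s-r_{s'}|+\ell_s$, less $2\rho_s$ when $s'=s$. With $a=a(s_v)$ and $b=b(s_{v+1})$, a junction leaf pays

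$$3\Lambda+L+\min\Big(\frac{\sigma+\tau}2-a,\ b-\frac{\sigma+\tau}2\Big)
=3\Lambda+L+\psi(a-\sigma,b-\tau)-\frac{a+|a-\sigma|}2+\frac{b-|b-\tau|}2 .$$

Hence the total is a constant, plus the $\psi$-terms of $E(X)$, plus $\sum_v(U(s_v)-2\rho_{s_v})$. Here $U(s)$ is an explicit multiple of $1/2$ that does not depend on $L$, $\Lambda$ or $\rho$.

Choose an integer $L$ larger than all numbers $|\sigma|$, $|\tau|$ and $|U(s)-u(s)|+|a(s)|+|b(s)|$. Put

$$\rho_s=(L+U(s)-u(s))/2,\qquad \Lambda=7nL.$$

Then $0<\rho_s<\ell_s$, and the intended assignment costs $E(X)+\mathrm{const}$.

Every distance between leaves differs by at most $6L$ from an integer multiple of $\Lambda$. Call this integer the *rough distance*. In the intended assignment, the state, side and junction leaves have rough distances $0$, $2$ and $3$. Every facility of $S(X)$ that we did not consider for a leaf is roughly farther by at least $2$. So the intended assignment is optimal.

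Now let $S$ be any other feasible solution. Then $z\ge1$ variables have no state leaf in $S$, and at most $z$ elements of $S$ are side or junction leaves. Start from the values $0,2,3$ above, and add $2$ for every state or side leaf of these $z$ variables. There are at least $4z$ such leaves.

The resulting value is a lower bound on the rough distance to $S$ for every leaf, except for the side and junction leaves in $S$. Each of these exceptions has value at most $4$. So the sum of rough distances for $S$ exceeds that for any $S(X)$ by at least $8z-4z\ge4$. As $4\Lambda>12nL$, we get $F(S)>F(S(X))$.

All lengths are multiples of $1/4$, and we multiply them by $4$. ∎

Let $Z_K$ be the path with vertices $0,\dots,K$. Each edge gives two opposite *arcs* $e$ and $\bar e$. A *signal* is a vertex or an arc. The *target* of an arc is its head, and the target of a vertex is the vertex itself.

An ordered pair of signals $(\alpha,\beta)$ is *admissible* in two cases:

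- $\alpha$ is a vertex and $\beta=\alpha$;
- $\alpha$ is an arc and $\beta$ is $\alpha$, $\bar\alpha$, or an end of $\alpha$.

An admissible pair with different targets is a *conflict*.

**Lemma 2.** *For integers $0<\delta<H$ there are integer codes for the signals of $Z_K$ and a list $T$ of $3K+2$ pairs with the following property. If $A,B$ are the codes of $\alpha,\beta$, then $\sum_{(\sigma,\tau)\in T}\psi(A-\sigma,B-\tau)$ equals $\delta$ for a conflict, equals $0$ for any other admissible pair, and is at least $H$ for an inadmissible pair.*

*Proof.* Give the vertex $y$ the code $4Hy$. Give the arcs $y\to y+1$ and $y+1\to y$ the codes $4Hy+2H+\delta$ and $4Hy+2H-\delta$. Let $T$ contain $(4Hy-H,4Hy)$ and $(4Hy+H,4Hy)$ for each vertex $y$, and $(4Hy+2H,4Hy+2H)$ for each edge $\{y,y+1\}$.

A pair of signals is inadmissible exactly when $A\ge4Hy>B$ or $A\le4Hy<B$ for some $y$. Every code other than $4Hy$ is farther than $H$ from $4Hy$. So one of the two terms of the vertex $y$ is at least $H$ if one of these inequalities holds, and both terms vanish otherwise.

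For an admissible pair, the term of an edge is nonzero exactly when $\alpha$ is an arc of this edge and $\beta$ is its tail or its reverse. The value of the term is then $\delta$. ∎

## 5 Cascades

A *stage* transforms walks on an input path into walks on an output path. For each input vertex $x$ it has a nonempty set $R(x)$ of output vertices. For each input arc $e=(x\to x')$ and each $y\in R(x)$ it has a monotone walk $W(e,y)$ starting at $y$, possibly of length zero. We require:

- (S1) the last vertex of $W(e,y)$, and no other vertex of it, lies in $R(x')$;
- (S2) for a fixed $e$ the walks $W(e,y)$ have equal length, and a vertex common to two of them is the last vertex of both.

When the input traverses $e$ and the output stands at $y$, the output traverses $W(e,y)$. Any map $\varphi$ between the vertex sets of two paths defines a *function stage*, with $R(x)=\{\varphi(x)\}$.

A *cascade* is a sequence of stages $1,\dots,M$ in which the output path of each stage is the input path of the next. The first input path is $Z_1$, the last output path is $Z_0$, and the other paths have between $1$ and $K$ edges. Initial vertices $y_0=0$ and $y_i\in R_i(y_{i-1})$ are given. The *run* of the cascade is obtained by feeding the walk $0\to1$ to the first stage.

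We build a chain with $p=kM$ variables from a cascade. Put

$$w_i=3kM(2K+2)^{M-i}\quad(0\le i\le M),\qquad H=w_0+2k.$$

Stage $i$ becomes a variable. Its states are pairs $(\beta_i,\alpha_i)$ of an input signal and an output signal, of two kinds:

- *resting* states $(x,y)$ with $y\in R_i(x)$, of cost $0$;
- *working* states $(e,f)$, where $f$ is the $r$-th arc of a walk $W_i(e,y)$, of cost $w_{i-1}-2rw_i$.

Working costs are positive since $r\le K$. By (S2) and monotonicity, they are well defined, and $(e,f)$ and $(e,\bar f)$ are never both states. Stage $M$ has only resting states.

Before each stage we insert $k-1$ *relay* variables. The states of a relay are the signals of the input path of that stage, with cost $1$ for an arc and $0$ for a vertex. Let $\alpha_0$ be the constant arc $0\to1$. For $0\le i<M$, *link* $i$ is the sequence of signals

$$\gamma^0=\alpha_i,\quad \gamma^1,\dots,\gamma^{k-1},\quad \gamma^k=\beta_{i+1},$$

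whose middle terms are the relays. We charge the pair $(\gamma^{t-1},\gamma^t)$ by Lemma 2 with $\delta=w_i+2(k-t)$, using the two codes as the right value of one variable and the left value of the next. The charge involving $\alpha_0$ depends on one variable only, so we include it in $u$. The two unused values at the ends of the chain are zero. All terms of the energy are nonnegative.

In the initial configuration $X_0$, stage $i$ rests at $(y_{i-1},y_i)$ and the relays of link $i$ equal $y_i$. Thus $E(X_0)=w_0+2(k-1)<H$.

If $E(X)<H$, all consecutive pairs in the links are admissible. Each link then consists of arcs of one edge followed by copies of one end of this edge, where either part may be empty. Call link $i$ *odd* if it has an odd number of conflicts. Equivalently, $\alpha_i$ and $\beta_{i+1}$ have different targets. Call a link *overloaded* if it has at least two conflicts.

The *core* $C$ of $X$ is the list of the states of the stages. Let $G(C)$ be the sum of their resting and working costs, plus $w_i$ for each odd link $i$. It is a multiple of $w_M$. When all pairs are admissible,

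$$E(X)\ge G(C)+2\sum_{i\text{ overloaded}}w_i. \tag{2}$$

If, in addition, no link is overloaded, then

$$E(X)\le G(C)+3(k-1)M<G(C)+w_M. \tag{3}$$

A core is *regular of depth* $d$, where $0\le d<M$, if:

- stages $1,\dots,d$ work and the other stages rest;
- $\beta_{i+1}=\alpha_i$ for all $i\ne d$;
- $\beta_{d+1}$ is an end of $\alpha_d$.

It is *pending* if $\beta_{d+1}$ is the tail of $\alpha_d$, and *answered* if it is the head. We define its successor $C^+$, which is again regular.

- If $C$ is pending, let $e=\alpha_d=(x\to x')$ and let stage $d+1$ rest at $(x,y)$. This stage moves to $(e,f)$, where $f$ is the first arc of $W(e,y)$. If the walk has length zero, it moves to $(x',y)$.
- If $C$ is answered and $d\ge1$, stage $d$ moves from $(e,f)$ to $(e,f')$, where $f'$ is the next arc of its walk. If $f$ is the last arc, the stage comes to rest at the heads of $e$ and $f$.
- If $C$ is answered and $d=0$, then $C$ is *final* and $C^+=C$.

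Starting from the core of $X_0$, the successor operation performs the run depth first. A stage takes an input arc, emits the arcs of the corresponding walk one by one, and waits after each until the next stage has processed it. In the final core, every stage rests at the last vertices of its input and output walks.

Let $G_j$ be the part of $G$ contributed by the stages $j,j+1,\dots$ and the links $j-1,j,\dots$. In a regular core of depth $d$ we have $G_{d+1}\le w_d$, and $G_j\le w_{j-1}-2w_j+G_{j+1}$ for $j\le d$. Therefore

$$G_j<w_{j-1}\quad(1\le j\le d),\qquad G_{d+1}\le w_d. \tag{4}$$

Now let $i\in\{d,d+1\}$, $i\ge1$. Then $\alpha_{i-1}$ is an arc $e=(x\to x')$ and $y=\beta_{i+1}$ is a vertex; for $i=M$ put $y=0$. Suppose that $y$ lies on a walk $W_i(e,\cdot)$, at $r$ arcs from its start. If we vary stage $i$ alone, $G_i$ takes the following values on those of the listed states that exist:

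$$
\begin{array}{c|cccc}
\text{state} & (x,y) & (e,\text{ arc entering }y) & (e,\text{ arc leaving }y) & (x',y)\\ \hline
G_i & w_{i-1} & w_{i-1}-2rw_i & w_{i-1}-(2r+1)w_i & 0
\end{array} \tag{5}
$$

On existing states these values strictly decrease from left to right. In particular, $G(C^+)<G(C)$ unless $C$ is final.

Call $X$ *good* if $E(X)<H$, its core is regular, and no link is overloaded. The configuration $X_0$ is good.

**Lemma 3.** *Let $X$ be good, let $X'$ differ from $X$ in at most $k$ variables, and let $E(X')\le E(X)$. Then $X'$ is good, and the cores satisfy $C'=C^+$ or $(C')^+=C^+$.*

*Proof.* By (2), (3) and divisibility by $w_M$,

$$G(C)-G(C')\ \ge\ 2\sum_{j\text{ overloaded in }X'}w_j\ \ge\ 0. \tag{6}$$

Let $d$ be the depth of $C$. A link has $k+1$ signals, no two of which belong to the same variable. So we can select an unchanged signal in every link. In link $0$ we select $\alpha_0$.

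If the selected signal of link $j$ is an arc, then $\alpha_j$ remains an arc of the same edge. If it is a vertex, then $\beta_{j+1}$ is unchanged. The first case holds for $j<d$ and the second for $j>d$. Put $i=d+1$ if link $d$ is in the first case, and $i=d$ otherwise.

*The stages after $i$ do not change.* Each of them keeps its input vertex, so it still rests. Its output is then a vertex, equal to the unchanged input of the next stage, or to $0$ for stage $M$.

*The stages before $i$ do not change.* Otherwise, let $j<i$ be the first stage that changes, and let $(e,f)$ be its old state. Its new output is $f$ or $\bar f$, so it still works. Since $\alpha_{j-1}=e$ is unchanged, its new input is $e$ or $\bar e$. As $(e,\bar f)$ is not a state, the input is $\bar e$, and link $j-1$ becomes odd. By (4), $G_j(C')\ge w_{j-1}>G_j(C)$. The remaining part of $G$ is unchanged, which contradicts (6).

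*The change at stage $i$.* Let $e=(x\to x')$ and $y$ be as in (5). The new output of the stage is $y$ or an arc incident with $y$. Its new input is $x$, $x'$, $e$ or $\bar e$. The input $\bar e$ would give $G_i>w_{i-1}$, which is excluded by (4) and (6). If the old state is $(x',y)$, then $G_i=0$, every other choice makes $G_i$ positive, and $C'=C$.

In all other cases $y$ lies on a walk $W_i(e,\cdot)$, and both the old and the new state appear in (5). By (6), the new state is not to the left of the old one. There are two possibilities.

- The vertex $y$ is not last on its walk. By (S1) and (S2), $(x',y)$ is not a state, and no other walk for $e$ contains $y$. The only possible change is to the arc leaving $y$, and it gives $C'=C^+$.
- The vertex $y$ is last. Then no walk for $e$ has an arc leaving $y$. A change to $(x',y)$ gives $C'=C^+$. The only other possible change replaces one arc entering $y$ by another, and then $(C')^+=C^+$.

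So $C'$ is regular and has the stated form.

*No link becomes overloaded.* We have $G(C)-G(C')\le w_{i-1}$, so (6) excludes the links $j\le i-1$. If stage $i$ works in $C'$, then $G(C)-G(C')\le w_i$ by (5), which excludes link $i$. Every remaining link starts with a vertex and has no conflicts. ∎

**Lemma 4.** *Apply Lemma 1 to the chain of a cascade, and let $N$ satisfy (1). All descents from $S(X_0)$ end at the same solution, whose core is the final core of the run. Every descent has at least as many steps as any output walk of the run has arcs.*

*Proof.* By Lemmas 1 and 3, a descent visits only solutions $S(X)$ with $X$ good. Take a good $X$ with core $C$ of depth $d$. Let $\gamma^t$ be the last arc of link $d$, and let $y$ be the vertex after it. In each of the following cases, changing one variable lowers the energy.

- If $y$ is the head of $\gamma^t$ and $t\ge1$, replace $\gamma^t$ by $y$. The conflicts stay the same and the energy drops by $1$.
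- If $y$ is the tail and $t<k-1$, replace $\gamma^{t+1}$ by $\gamma^t$. The conflict moves one place along the link, and the energy drops by $2-1=1$.
- If $y$ is the tail and $t=k-1$, then $\gamma^{k-1}=\alpha_d$, because the link has no second conflict. So $C$ is pending. Change stage $d+1$ as in $C^+$.
- If $y$ is the head, $t=0$ and $d\ge1$, then $C$ is answered. Change stage $d$ as in $C^+$.

In the last two cases all pairs remain admissible, no link is overloaded, and $G$ drops by at least $w_M$. So $E$ drops by (2) and (3).

Since $\mathrm{Swap}\preceq N$, a descent can end only with $d=t=0$ and $y=1$. Then the core is final, and it determines the relays.

Let $C_0,\dots,C_s$ be the cores along a descent. By Lemma 3 and induction, $C_j^+$ arises from $C_0$ by at most $j+1$ successor operations. Hence $C_s=C_s^+$ is the final core of the run, and the run takes at most $s+1$ operations. Each operation emits at most one arc, and the last one emits none. So $s$ is at least the number of emitted arcs. ∎

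The constructions above take time polynomial in $k$, $M$ and $K$. The edge lengths have $O(M\log(2K+2)+\log k)$ bits.

## 6 Proofs of the theorems

*Proof of Theorem 3.* Let $M=p/k$, which is even. The odd-numbered stages are the function stages $x\mapsto Kx$ from $Z_1$ to $Z_K$. The even-numbered stages are $x\mapsto x\bmod2$ from $Z_K$ to $Z_1$, except that the last one is the constant map to $Z_0$.

An odd-numbered stage multiplies the length of a walk by $K$, and reduction modulo $2$ preserves the length. So stage $M-1$ emits $K^{M/2}$ arcs, and Lemma 4 gives the bound on the number of steps.

Every variable has at most $3K+1$ states and every list has at most $3K+2$ pairs. Hence $n\le(9K+4)p\le11Kp$. There are $p/2$ lists with exactly $3K+2$ pairs, so $n\ge Kp$. ∎

For the other two theorems we need one bit of memory. Choose a vertex $c<h$ of $Z_h$. Label some arcs of $Z_h$ by $0$ or $1$, leaving both arcs of the edge $\{c,c+1\}$ unlabeled. During a walk, the *current bit* is the label of the last labeled arc traversed, or $0$ if there is none.

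**Lemma 5.** *There is a sequence of three stages from $Z_h$ to $Z_h$, called a register, with the following properties.*

1. *When the input stands at $x$ and the current bit is $b$, the middle stage rests at $(6x,4x+2b)$.*
2. *The output then stands at $x$, except that it stands at $c+1$ if $x=c$ and $b=1$.*
3. *During an input step, the output never moves in the opposite direction.*

*Proof.* The first stage is the function $x\mapsto6x$.

The middle stage goes from $Z_{6h}$ to $Z_{4h+2}$. For $j=0,\dots,5$, let $\lambda(6x+j)-4x$ equal $0,1,0,1,2,3$, respectively. Put $R(z)=\{\lambda(z),\lambda(z)+2\}$, where $\lambda(z)+2b$ represents the bit $b$. The initial bit is $0$.

Along every arc $z\to z'$ the function $\lambda$ changes by exactly one. By default the output steps from $\lambda(z)+2b$ to $\lambda(z')+2b$. We may instead make the arc *writing*, which means that both elements of $R(z)$ step to $\lambda(z)+1$. This writes $0$ if $\lambda$ increases along the arc, and $1$ if it decreases. In both variants (S1) and (S2) hold, since all walks have length one and the elements of $R(z)$ and $R(z')$ have different parities.

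The segment $6x,6x+1,6x+2$, traversed in either direction, has one arc along which $\lambda$ increases and one along which it decreases. If $x\to x+1$ or $x+1\to x$ has a label, we make the appropriate arc of that traversal writing. This gives property 1.

The third stage is the function $\varphi(y)=\lfloor y/4\rfloor$, modified by $\varphi(4c+2)=\varphi(4c+3)=c+1$. This gives property 2.

While its input is on the segment $6x,6x+1,6x+2$, the middle stage keeps its output within $\{4x,\dots,4x+3\}$. For $x=c$ there is no writing, so this output stays within $\{4c,4c+1\}$ or within $\{4c+2,4c+3\}$. In all cases the value of $\varphi$ does not change. On the other four edges between $6x$ and $6x+6$, the output of the middle stage moves in the direction of the input. As $\varphi$ is nondecreasing, property 3 follows. ∎

*Proof of Theorem 1.* It is PSPACE-complete to decide whether a formula

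$$Q_qz_q\dots Q_1z_1\ \Gamma(z_1,\dots,z_q)$$

is true, where each $Q_i$ is $\exists$ or $\forall$ and $\Gamma$ is a conjunction of $m\ge1$ clauses [10]. Put $h_i=m+2i$ for $1\le i\le q+1$, and $h=h_{q+1}$.

We consider walks on $Z_h$ that start and end at $h$. Their local minima are *valleys*. Their local maxima, including the two ends, are *peaks*. All valleys will have height at most $m$. Every peak will have height $h_i$ or $h_i+1$ for some $i$, called its *level*. We use only registers with $c\ne m$. By Lemma 5, such a register preserves the sequence of peaks and valleys, except that a peak or valley at height $c$ rises to $c+1$ if the current bit is $1$.

*Step 1. Enumerating the assignments.* Begin with the function stage $x\mapsto2x$ and the function stage with values $h,0,h$ at $0,1,2$. They turn the arc $0\to1$ into a walk from $h$ down to $0$ and back.

For $i=q,\dots,1$, append the function stage with $\varphi(0)=h_i$, $\varphi(1)=0$ and $\varphi(x)=x$ for $x\ge2$. It keeps the old peaks and replaces each valley by two valleys at $0$ with a peak at $h_i$ between them.

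An *$i$-block* is a part of the walk between two consecutive peaks of level greater than $i$. A $0$-block contains one valley, and the only $q$-block is the whole walk. For $i\ge1$, an $i$-block contains one peak of level $i$, which divides it into two $(i-1)$-blocks. We assign $z_i=0$ to the first half and $z_i=1$ to the second. The valleys now correspond to the $2^q$ assignments.

*Step 2. Evaluating the clauses.* Label the arc $h_i-1\to h_i$ by $1$ and the arc $h_{i+1}\to h_{i+1}-1$ by $0$. With these labels the current bit at every valley equals $z_i$. With the labels exchanged it equals $1-z_i$.

For $j=1,\dots,m$ in turn, and for each literal of clause $j$, append a register with $c=j-1$ whose bit at the valleys is the value of this literal. By induction on $j$, after clause $j$ every valley has height at most $j$, with equality exactly when its assignment satisfies clauses $1,\dots,j$.

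Then append the function stage $x\mapsto\max(x,m-1)$. Call a valley *low* if its height is $m-1$. The low valleys are exactly those at which $\Gamma$ is false.

*Step 3. Evaluating the quantifiers.* We process $i=1,\dots,q$ and maintain the following property.

> After level $i$ is processed, an $i$-block contains a low valley if and only if $Q_iz_i\dots Q_1z_1\,\Gamma$ is false for the values of $z_{i+1},\dots,z_q$ assigned to the block.

It holds for $i=0$. If $Q_i=\forall$, it passes from $i-1$ to $i$ with no new stages. If $Q_i=\exists$, we append two registers.

The first has $c=h_i$, the label $1$ on $m\to m-1$, and the label $0$ on $h_i\to h_i-1$. Its bit is cleared on the way down from every peak of level at least $i$. Peaks of smaller level have height at most $h_i-1$ and do not clear it. So the register raises the middle peak of an $i$-block to $h_i+1$ exactly when the first half contains a low valley.

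The second has $c=m-1$, the label $1$ on $h_{i+1}\to h_{i+1}-1$, and the label $0$ on $h_i\to h_i+1$. Its bit becomes $1$ at the beginning of each $i$-block. The bit is $0$ at a valley exactly when this valley lies in the second half and the middle peak has been raised. Low valleys at all other positions rise to $m$. So the block keeps a low valley exactly when both halves had one. This is the required property.

*Step 4. Recording the answer.* Append a register with $c=m+1$ whose only label is $1$ on $m\to m-1$. Its last bit is $0$ exactly when the formula is true. Finish the cascade with the constant stage to $Z_0$.

The cascade has polynomially many stages, and its paths have at most $6h$ edges. By Lemmas 4 and 5, all descents end at one solution. This solution contains the leaf representing the state $(6h,4h)$ of the middle stage of the last register if and only if the formula is true. ∎

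*Proof of Theorem 2.* For a problem in PLS, the standard algorithm finds a local optimum in polynomial space. Each bit of a fixed-length encoding of this optimum is therefore a PSPACE predicate of the instance and the position of the bit. By [10], we can write down in polynomial time a list of quantified formulas whose truth values are these bits. After adding dummy variables and repeating clauses, they all have the same $q$ and $m$.

Use Step 1 once, and then Steps 2–4 for each formula in turn, with the constant stage only at the very end. Between two formulas insert the function stage that maps $0,\dots,m$ to $0$, maps $h_i+1$ to $h_i$ for $1\le i\le q$, and fixes the other vertices. This map is nondecreasing, so it restores the walk produced by Step 1.

By Lemma 4, the end of every descent shows the last bit of each register from Step 4. These bits form the required local optimum. ∎

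## 7 Conclusions

The exponential lower bound and the PSPACE-hardness known for general cost matrices hold on tree instances with unit demands. They hold under every pivoting rule, for Swap and for all stronger neighborhoods with a bounded number of exchanges. A local minimum of a tree instance is easy to find, but finding one that is reachable by descent from a prescribed solution is at least as hard as every problem in PLS.

Two questions remain open here. The first is whether the results extend to the neighborhoods $FM$ and $FM_1$. The second is whether they hold, for every pivoting rule, when all points lie on a line. Lemma 1 needs the legs of the tree to choose the distances of a location to the left and to the right independently, and a line does not allow this.
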